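# Recombining Shares: Sound Side-Channel Evaluation of Masking at Rate $N^{-d}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The training information of Masure *et al.* (TCHES 2023) bounds the information that a class of models can learn from a leakage. Its bias is of order $1/N$ for $N$ profiling traces, so the cost of evaluating a $d$-share masking grows exponentially with $d$. We ask whether this cost is necessary when the evaluator knows the masks and the shares leak independently. We first show that multiplying the learnable informations of the shares is sound for logistic regression, but can miss an entire bit for other models. We then train on the $N^d$ traces obtained by recombining the shares of different measurements. For every leakage distribution and every class of complexity $K$, this gives an upper confidence bound of size $[O(\mu+K/(dN))]^d$, up to logarithms, where $\mu$ is the information per share. Polynomially many measurements therefore certify exponentially small leakage. For masked bits, the rate is optimal up to a constant factor per share. Without the masks, or without independence, no sound method beats $K/N$.

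**Keywords:** Masking · Learnable Information · Training Information · Leakage Certification

## 1 Introduction

A side-channel evaluator who wants to support a security claim needs an upper bound on the leakage. Bronchain *et al.* bounded the Mutual Information (MI) by the empirical Hypothetical Information (eHI) [BHM+19], at a cost exponential in the length of the traces. Masure *et al.* replaced the MI by the Learnable Information (LI), which is the most that a given class of models can extract [MCHS23]. They proved that the Training Information (TI) bounds the LI in expectation. Its bias is $O(K/N)$ for a bounded class of complexity $K$ that contains the true model.

This bias must be smaller than the level being claimed. Masure *et al.* conclude that profiling is about as expensive as attacking, and point to shortcut evaluations as a remedy. The issue is most severe for masking, whose purpose is to make the MI exponentially small in the number $d$ of shares. The usual shortcut, due to Duc *et al.*, evaluates each share and multiplies the results [DFS15]. Its proofs apply to the true MI of the shares, which is the quantity that cannot be bounded efficiently. This leaves two questions:

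1. Can the LI of the shares take the place of their MI in this shortcut?
2. How many traces does a sound bound on the LI of a masked secret require, when the masks are known during profiling?

The answer to the first question depends on the models. For logistic regression, every product bound on the MI transfers to the LI (Theorem 1). For attacks that convolve share-wise models, the LI can be zero for every share and almost one bit for the secret (Proposition 1).

Our main results answer the second question. We cut the traces into their $d$ segments and train on all $N^d$ recombinations. Only $N$ traces have been measured, but a model gains nothing on the secret unless it predicts every share, correctly or by overfitting. We show that the overfitting terms of the shares therefore *multiply*, as their informations do. This holds in expectation (Theorem 2) and for an upper confidence bound (Theorem 3). The models may process the segments jointly, as a Multi-Layer Perceptron (MLP) does, and need not match the true distribution. Theorem 4 gives matching lower bounds. Table 1 summarizes these results.

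**Table 1:** Size of upper bounds on the LI of a masked bit.

| Method | Known masks and independent leakage | Size of the bound |
|---|---|---|
| TI [MCHS23], true model in the class | not needed | $\mathsf{MI}+O(K/N)$ |
| Share-wise eHI with a product bound | both needed | $[O(\mu+2^{\omega D/d}/N)]^d$ |
| **Recombination (Theorem 3)** | both needed | $[O(\mu+K/(dN))]^d$ |
| Any sound method (Theorem 4a) | both granted | $[\Omega(K/(dN))]^d$ |
| Any sound method (Theorem 4b) | one withdrawn | $\Omega(K/N)$ |

*Each share leaks at most $\mu$, and a trace has $D$ samples of $\omega$ bits. The first two rows hold in expectation, and the second also bounds the MI. The last three assume constant confidence and $d\log^2(dN)\lesssim K\lesssim N$. The lower bounds are for a worst-case class.*

### 1.1 Related Works

Product bounds on the MI were conjectured in [DFS15] and proven in [IUH22, MRS22, BCG+23]. The benefit of known masks for *mounting* attacks is studied in [BDMS22], and convolved models are trained end to end in [MCLS23]. The latent perceived information [IUH25] bounds the success of a given trained network. To our knowledge, no earlier work bounds the LI of a general class at a rate faster than $1/N$.

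Recombining independent components is a classical idea, known under the names of generalized U-statistics and product-form estimators [KCJ22]. Teshima *et al.* train on recombined data and obtain excess risk bounds of order $1/\sqrt N$ [TSS20]. Clémençon *et al.* obtain rates up to about $1/N$ for the minimization of U-statistics [CLV08]. We bound the optimal training score instead of the excess risk, and the exponent $d$ comes from the masking.

Our tools have standard origins. Lemma 1 follows Bonami's tensorization argument [Bon70]. Absorbing a fluctuation into a negative quadratic term is the idea of offset Rademacher complexity [LRS15]. Proposition 3 applies known empirical likelihood bounds [Owe01, CGM+13, AKJ21] one share at a time, and Theorem 1 rests on maximum entropy duality [BDD96].

## 2 Background

**Notations.** Logarithms are natural, $[N]=\{1,\dots,N\}$, and $|\alpha|$ is the Euclidean norm of an array $\alpha$. For a random variable $S$, we write $\|S\|_r=(\mathbb E|S|^r)^{1/r}$. We use Pinsker's inequality and the standard bounds
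$$\textstyle\sum(\sqrt{\mathsf p}-\sqrt{\mathsf q})^2\le \mathsf D_{\mathsf{KL}}(\mathsf p\|\mathsf q)\le\sum(\mathsf p-\mathsf q)^2/\mathsf q .\tag{1}$$

### 2.1 Masking

Let $G$ be an abelian group of order $Q\ge2$, and let $d\ge2$. The shares $X_1,\dots,X_d$ are independent and uniform in $G$, and the secret is $Y=X_1+\dots+X_d$. The trace $\boldsymbol L=(L_1,\dots,L_d)$ lies in a finite set $\mathcal L=\mathcal L_1\times\dots\times\mathcal L_d$. For $D$ samples of $\omega$ bits, $|\mathcal L|=2^{\omega D}$. Unless stated otherwise, we make two assumptions.

- **Independent leakage.** The pairs $Z_i=(X_i,L_i)$ are independent. Their laws $\mathsf p_i$ are unknown and otherwise arbitrary.
- **Known masks.** The evaluator observes $N$ independent copies of $(Z_1,\dots,Z_d)$. The $j$-th copy of $Z_i$ is $z_{i,j}=(x_{i,j},l_{i,j})$.

### 2.2 Information Theoretic Metrics

A model $\mathsf m(y\mid\boldsymbol l)$ maps each trace to a distribution on $G$. For a law $\mathsf q$ of $(Z_1,\dots,Z_d)$, let
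$$\Delta^{\mathsf m}_{\mathsf q}=\mathbb E_{\mathsf q}\log\big(Q\,\mathsf m(Y\mid\boldsymbol L)\big)\in[-\infty,\log Q].$$
Let $\mathsf p$ be the true law, $\tilde{\mathsf e}$ the empirical law and $\mathcal H$ a class of models. Following [MCHS23], the perceived, learnable and maximal training informations are
$$\mathsf{PI}(\mathsf m)=\Delta^{\mathsf m}_{\mathsf p},\qquad \mathsf{LI}=\sup_{\mathsf m\in\mathcal H}\Delta^{\mathsf m}_{\mathsf p},\qquad \mathsf{TI}_N=\sup_{\mathsf m\in\mathcal H}\Delta^{\mathsf m}_{\tilde{\mathsf e}} .$$
We write $\mathsf{MI}=\mathsf{MI}(Y;\boldsymbol L)$ and $\mathsf{MI}_i=\mathsf{MI}(X_i;L_i)$. Every model satisfies $\mathsf{PI}(\mathsf m)\le\mathsf{MI}$.

For a character $\chi\ne1$ of $G$, define
$$b_{i,\chi}(l)=\mathbb E[\chi(X_i)\mid L_i=l],\qquad a_{i,\chi}=\|b_{i,\chi}(L_i)\|_2 .$$
Pinsker's inequality gives $a_{i,\chi}^2\le2\,\mathsf{MI}_i$. Independence gives $\mathbb E[\chi(Y)\mid\boldsymbol L]=\prod_i b_{i,\chi}(L_i)$. Equation 1 and Parseval's identity then yield the product bound
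$$\mathsf{MI}\le\sum_{\chi\ne1}\prod_{i=1}^d a_{i,\chi}^2\le(Q-1)\prod_{i=1}^d 2\,\mathsf{MI}_i .\tag{2}$$
For $Q=2$, the middle term is at most $2\,\mathsf{MI}$.

## 3 Limitations of Share-Wise Extrapolation

### 3.1 Soundness for Logistic Regression

Let $\mathcal F_i$ be a vector space of real functions on $\mathcal L_i$ that contains the constants. Let $\mathsf{LI}_i$ be the LI of $X_i$ for the softmax models whose $Q$ logits lie in $\mathcal F_i$. Let $\mathcal F$ be the span of the products $\prod_i f_i(l_i)$ with $f_i\in\mathcal F_i$. For example, if each $\mathcal F_i$ consists of the polynomials of degree at most $k$, then $\mathcal F$ contains all such polynomials in the whole trace.

**Theorem 1.** *Let $\mathcal H$ be the class of softmax models with logits in $\mathcal F$. There is an independent leakage $\mathsf p'$ such that*
$$\mathsf{MI}_{\mathsf p'}(X_i;L_i)=\mathsf{LI}_i\ \text{ for all } i,\qquad \mathsf{LI}\le\mathsf{MI}_{\mathsf p'}(Y;\boldsymbol L).$$
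*Hence every bound on $\mathsf{MI}$ in terms of the $\mathsf{MI}_i$ also bounds $\mathsf{LI}$ in terms of the $\mathsf{LI}_i$. In particular, $\mathsf{LI}\le(Q-1)\prod_i2\,\mathsf{LI}_i$.*

*Proof.* Let $\nu$ range over the laws on $G\times\mathcal L_i$ with the same $L_i$-marginal as $\mathsf p_i$. By the Gibbs variational formula, the PI of the model with logits $(f_x)_{x\in G}$ is
$$\min_\nu\ \big[\log Q-\mathsf H_\nu(X_i\mid L_i)+\mathbb E_{\mathsf p_i}f_{X_i}(L_i)-\mathbb E_\nu f_{X_i}(L_i)\big].$$
The bracket is affine in the logits, and convex and continuous in $\nu$ on a compact convex set. The minimax theorem lets us exchange this minimum with the supremum over the logits. So $\mathsf{LI}_i$ is the minimum of $\log Q-\mathsf H_\nu(X_i\mid L_i)$ over the $\nu$ that agree with $\mathsf p_i$ on all the moments $\mathbb E[\mathbf 1_{X_i=x}f(L_i)]$, $f\in\mathcal F_i$.

Let $\mathsf p_i'$ be a minimizer. Taking $f=1$ shows that $X_i$ is uniform under $\mathsf p_i'$, so its MI equals $\mathsf{LI}_i$. Put $\mathsf p'=\bigotimes_i\mathsf p_i'$.

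For $\mathsf m\in\mathcal H$, the function $\log\mathsf m(Y\mid\boldsymbol L)$ is a linear combination of products $\prod_i\mathbf 1_{X_i=x_i}f_i(L_i)$, plus a function of $\boldsymbol L$. Each term has the same mean under $\mathsf p$ and $\mathsf p'$. Thus $\Delta^{\mathsf m}_{\mathsf p}=\Delta^{\mathsf m}_{\mathsf p'}\le\mathsf{MI}_{\mathsf p'}(Y;\boldsymbol L)$. ∎

### 3.2 Inconsistency with Convolved Models

Many attacks use one model per share and convolve their outputs. Such models are not covered by Theorem 1, even when each factor is a logistic regression.

**Proposition 1.** *Let $Q=2$, $d\ge2$ and $\gamma>0$. There is an independent leakage for which every share has zero LI for quadratic logistic regression, while a convolution of linear logistic regressions has $\mathsf{PI}\ge\log2-\gamma$.*

*Proof.* Let $\sigma_i=(-1)^{X_i}$ and $L_i=\sigma_iR_i$. The $R_i$ are independent of each other and of the shares. They equal $1$ with probability $1-\epsilon$, and $-(1-\epsilon)/\epsilon$ otherwise. Then $\mathbb E[\sigma_iL_i^k]=0$ for $k=0,1,2$. A quadratic logistic model has PI equal to $\mathbb E[\sigma_if(L_i)-\log\cosh f(L_i)]$ for some quadratic $f$. This is at most $0$, with equality for $f=0$.

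The convolution of the models $\frac12(1+(-1)^x\tanh(\beta l_i))$ has PI equal to $\mathbb E\log(1+\prod_i\tanh(\beta R_i))$. Since $1-\tanh u\ge e^{-2u}$ for $u\ge0$, the logarithm is always at least $-2\beta/\epsilon$. It is at least $-2\beta$ when some $R_i$ equals $1$. The PI is therefore at least
$$(1-\epsilon)^d\log(1+\tanh^d\beta)-2\beta d\epsilon-2\beta\epsilon^{d-1},$$
which tends to $\log2$ for $\beta=\epsilon^{-1/2}$ and $\epsilon\to0$. ∎

A shortcut that is valid for general classes must therefore take the model of the whole trace into account.

## 4 Introducing the Recombined Training Information

### 4.1 Definition and Rationale

Let $\tilde{\mathsf e}_i$ be the empirical law of $Z_i$, and let $\tilde{\mathsf e}^{\otimes}=\bigotimes_i\tilde{\mathsf e}_i$. This is the uniform law over $N^d$ virtual traces. The trace of index $\boldsymbol j\in[N]^d$ is $\boldsymbol l_{\boldsymbol j}=(l_{1,j_1},\dots,l_{d,j_d})$, and its label is $\sum_ix_{i,j_i}$.

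**Definition 1** (Recombined TI). $\ \mathsf{rTI}_N=\sup_{\mathsf m\in\mathcal H}\Delta^{\mathsf m}_{\tilde{\mathsf e}^\otimes}$.

A bound in expectation says little about a single campaign at levels far below $1/N$, since events that were never observed may then matter. We therefore also let the training perturb each empirical law slightly, including by putting mass on unobserved points.

**Definition 2** (Certified TI). For $0<\delta<1$, let $\tau=\log(d(N+1)/\delta)$. Let $\mathcal B_i$ be the set of laws $\mathsf q_i$ on $G\times\mathcal L_i$ with $\mathsf D_{\mathsf{KL}}(\tilde{\mathsf e}_i\|\mathsf q_i)\le\tau/N$. Then
$$\mathsf{cTI}_N=\sup_{\mathsf m\in\mathcal H}\ \sup_{\mathsf q_1\in\mathcal B_1,\dots,\mathsf q_d\in\mathcal B_d}\Delta^{\mathsf m}_{\mathsf q_1\otimes\dots\otimes\mathsf q_d}.$$

Neither definition involves the $\mathsf{MI}_i$ or a complexity estimate for $\mathcal H$.

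### 4.2 Bounds on the LI

**Proposition 2.** *For every class, $\mathsf{LI}\le\mathbb E[\mathsf{rTI}_{N+1}]\le\mathbb E[\mathsf{rTI}_N]\le\mathbb E[\mathsf{TI}_N]$.*

*Proof.* As in [MCHS23], the map $\mathsf q\mapsto\sup_{\mathsf m}\Delta^{\mathsf m}_{\mathsf q}$ is convex. We apply Jensen's inequality three times. First, $\mathbb E[\tilde{\mathsf e}^\otimes]=\mathsf p$. Second, the recombined law of $N+1$ traces is the average of those obtained by deleting one observation of each share. Third, $\tilde{\mathsf e}^\otimes$ is the average, over the shifts $s\in\mathbb Z_N^d$, of the empirical laws of the samples $(z_{1,j+s_1},\dots,z_{d,j+s_d})_{j\in\mathbb Z_N}$. Each of these samples consists of $N$ independent draws from $\mathsf p$. ∎

**Proposition 3.** *For every class, $\Pr(\mathsf{LI}\le\mathsf{cTI}_N)\ge1-\delta$.*

The proof is given in Appendix A. It remains to show that these bounds are small.

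## 5 Convergence Rates

We state the rates for finite classes and extend them in Section 5.3. Theorems 2 and 3 are proven in Appendix B.

### 5.1 Convergence of the Expectation

**Theorem 2.** *Let $\mathcal H$ be finite and $r\ge5$. Define $\rho>0$ by*
$$\rho^2=|\mathcal H|^{2/r}\sum_{\chi\ne1}\Big(\prod_{i=1}^d\big(a_{i,\chi}+\sqrt{r/N}\big)-\prod_{i=1}^da_{i,\chi}\Big)^2 .$$
*Then*
$$\mathbb E[\mathsf{rTI}_N]\le\mathsf{MI}+6\rho\sqrt{\mathsf{MI}}+2\rho^2 .$$
*If $\mathsf p(y\mid\boldsymbol l)\ge\kappa/Q>0$ for every secret and every possible trace, then $\mathbb E[\mathsf{rTI}_N]\le\mathsf{MI}+\rho^2/\kappa$.*

If the shares do not leak, the choice $r=\max(5,\frac2d\log|\mathcal H|)$ gives
$$\mathbb E[\mathsf{rTI}_N]\le(Q-1)(er/N)^d .$$
If $\mathsf{MI}_i\le\mu$ for all $i$, the choice $r=\max(5,2\log|\mathcal H|)$ gives, for $N\ge d^2r/(2\mu)$,
$$\rho^2\le e^3(Q-1)\,d^2\,(2\mu)^{d-1}\,\frac rN .$$
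When the true model lies in $\mathcal H$, we have $\mathsf{LI}=\mathsf{MI}$, and Theorem 2 bounds the bias. For noisy shares and constant $\kappa$, the bias is exponentially smaller in $d$ than the bound $O(\log|\mathcal H|/N)$ known for the TI.

### 5.2 Convergence in Probability

Define
$$K=\log\big(2^dQ\,|\mathcal H|\,|\mathcal L|/\delta\big),\qquad r_0=6\tau\log(N+1)+\log Q .$$
The trace length enters $K$ linearly, through $\log|\mathcal L|$.

**Theorem 3.** *Let $\mathcal H$ be finite and $r\ge r_0$. With probability at least $1-2\delta$,*
$$\mathsf{cTI}_N\le e^{2K/r}\sum_{\chi\ne1}\prod_{i=1}^d\Big(a_{i,\chi}+7\sqrt{r/N}\Big)^2 .\tag{3}$$

Equation 3 has the form of Equation 2, with the estimation error placed inside each factor.

**Corollary 1.** *Each of the following holds with probability at least $1-3\delta$.*

*(a) For $r=\max(K/d,r_0)$,*
$$\mathsf{LI}\le\mathsf{cTI}_N\le(Q-1)\prod_{i=1}^d\Big(30\,\mathsf{MI}_i+725\,\frac rN\Big).$$

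*(b) If $\mathsf{MI}_i\le\mu$ for all $i$ and $N\ge25d^2\max(K,r_0)/\mu$, then*
$$\mathsf{LI}\le\mathsf{cTI}_N\le e^4(Q-1)(2\mu)^d .$$

*Proof.* Combine Proposition 3, Theorem 3 and $a_{i,\chi}^2\le2\,\mathsf{MI}_i$. For (a), use $e^{2K/r}\le e^{2d}$ and $(u+v)^2\le2u^2+2v^2$. For (b), take $r=\max(K,r_0)$, so that $7\sqrt{r/N}\le\sqrt{2\mu}/d$. ∎

### 5.3 Parametric Models

**Corollary 2.** *Let $\mathcal H=\{\mathsf m_\theta\}$, where $\theta$ ranges over a subset of $\mathbb R^P$ of diameter at most $R$. Suppose that each map $\theta\mapsto\log\mathsf m_\theta(y\mid\boldsymbol l)$ is $U$-Lipschitz. Then Theorems 2 and 3 and Corollary 1 hold with $|\mathcal H|$ replaced by $(1+2URN^d)^P$, and with $N^{-d}$ added to their upper bounds.*

*Proof.* A maximal $(UN^d)^{-1}$-separated set of parameters has at most that many elements, by comparing volumes. Moving $\theta$ to the nearest element changes every $\Delta^{\mathsf m}_{\mathsf q}$ by at most $N^{-d}$. ∎

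These hypotheses hold for logistic regressions and ReLU MLPs with bounded inputs and weights [MCHS23, Appendix C.1]. For such classes, $K=\widetilde O(dP+\omega D)$, where $\widetilde O$ hides logarithms, including $\log(UR)$. So $\widetilde O((P+\omega D)/\mu)$ traces certify a level $Q\,[O(\mu)]^d$.

### 5.4 On the Tightness of the Rates

An evaluation method is any function $B$ of the profiling data, possibly randomized. It is *$\delta$-sound* for a family of leakages if $\Pr(B\ge\mathsf{LI})\ge1-\delta$ for each member of the family. We call a leakage *void* if its segments are independent of each other and of all the shares.

**Theorem 4.** *Let $Q=2$ and let $n$ be an integer with $3\log(4d)\le n\le4N/d$. There is a class with $|\mathcal H|\le2^{dn}$, on segments with $|\mathcal L_i|=2^{n+1}+1$, for which the following hold.*

*(a) Suppose that $B$ sees the masks and is $\delta$-sound for independent leakages. On some void leakage, with probability at least $\frac34-\delta$,*
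$$B\ge\Big(\frac n{4N}\Big)^d\log2 .$$

*(b) Suppose that $B$ sees only $(Y,\boldsymbol L)$ and is $\delta$-sound for independent leakages, or that it sees the masks and is $\delta$-sound for all leakages. On some void leakage, with probability at least $\frac34-\delta$,*
$$B\ge\frac{dn}{4N}\log2 .$$

The proof is given in Appendix C. For constant $\delta$, this class has $K=\Theta(dn)$. If $n\ge r_0$, Corollary 1(a) gives $\mathsf{cTI}_N\le[O(n/N)]^d$ on void leakages, which matches (a). Part (b) shows that each assumption of Section 2.1 is necessary. It also shows that the $K/N$ rate of [MCHS23] cannot be improved by any confidence bound valid in their general setting.

## 6 Case Study and Practical Use

Consider a bit with $d=8$ shares, each leaking at most $0.005$ nat, so that $a_{i,\chi}\le0.1$. Take $\delta=10^{-6}$, $K=10^5$ and $N=5\cdot10^8$. Then $r_0<K$, and Equation 3 with $r=K$ gives
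$$\mathsf{cTI}_N\le e^2\cdot0.2^{16}<5\cdot10^{-11}.$$
For the same campaign, $K/N=2\cdot10^{-4}$. Bringing $K/N$ down to $5\cdot10^{-11}$ would take $2\cdot10^{15}$ traces. The evaluator does not have to establish the value $0.005$. It only predicts the size of the certificate, whose validity follows from Proposition 3.

The saving is in measurements. As for the TI, the guarantees concern the exact optimum of a training problem. Here the training set has at least $N^d$ virtual traces, and we give no efficient algorithm for general classes. For logistic regression, Theorem 1 avoids this cost: it suffices to bound each $\mathsf{LI}_i$ by Proposition 3, whose proof also applies to a single share.

## 7 Concluding Remarks

With known masks and independent leakages, bounding the LI can take exponentially fewer traces than an attack needs. Like the TI, our bounds do not cover models outside the class. They do not assert that the trained model has a good PI. They also rely on independence, which by Theorem 4(b) cannot in general be validated to the required precision from the same traces. It must be supported by the design of the implementation. Extending the rate from one encoding to a complete masked circuit remains open.

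## A Proofs of Section 4

*Proof of Proposition 3.* **One share.** Fix $i$ and a real function $\varphi$ on the support of $\mathsf p_i$. We claim that, with probability at least $1-\delta/d$, some $\mathsf q\in\mathcal B_i$ carried by this support satisfies $\mathbb E_{\mathsf q}\varphi\ge\mathbb E_{\mathsf p_i}\varphi$.

This is clear if $\varphi$ is constant. Otherwise, let $z^*$ maximize $\varphi$, and put
$$u=\frac{\varphi(z^*)-\varphi}{\varphi(z^*)-\mathbb E_{\mathsf p_i}\varphi},\qquad u_j=u(z_{i,j}),\qquad F(\lambda)=\prod_{j=1}^N(1-\lambda+\lambda u_j).$$
Then $u\ge0$ and $\mathbb E_{\mathsf p_i}u=1$, and we need $\mathbb E_{\mathsf q}u\le1$.

We use the universal portfolio argument of [CO96]. The polynomial $F$ is a nonnegative combination of the $\lambda^k(1-\lambda)^{N-k}$. On $[0,1]$, each of these is at most $1/\binom Nk$, which is $N+1$ times its integral. Since $\mathbb EF(\lambda)=1$, we get $\mathbb E\max_{[0,1]}F\le N+1$. So $\max F\le e^\tau$ with probability at least $1-\delta/d$. Assume this event.

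If $\sum_ju_j\le N$, take $\mathsf q=\tilde{\mathsf e}_i$. Otherwise $F'(0)>0$, so $F$ has a maximizer $\lambda>0$ on $[0,1]$. Put
$$\pi_j=\frac1{N(1-\lambda+\lambda u_j)},\qquad S=\sum_j\pi_j(u_j-1).$$
Optimality of $\lambda$ gives $S\ge0$ and $(1-\lambda)S=0$. Hence $\sum_j\pi_j=1-\lambda S\le1$ and $\sum_j\pi_ju_j=1$. Let $\mathsf q$ put mass $\pi_j$ on each $z_{i,j}$ and the remaining mass on $z^*$. Then $\mathbb E_{\mathsf q}u=1$ and $\mathsf D_{\mathsf{KL}}(\tilde{\mathsf e}_i\|\mathsf q)\le\frac1N\log F(\lambda)\le\tau/N$. This proves the claim.

**All shares.** Fix $\mathsf m\in\mathcal H$ with finite PI. We replace $\mathsf p_1,\dots,\mathsf p_d$ in turn. At step $i$, let $\varphi(z)$ be the mean of $\log(Q\mathsf m(Y\mid\boldsymbol L))$ when $Z_i=z$, the earlier shares have laws $\mathsf q_1,\dots,\mathsf q_{i-1}$, and the later ones have their true laws. This function is finite on the support of $\mathsf p_i$ and independent of the observations of share $i$. The claim provides a $\mathsf q_i$ that does not decrease the mean.

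Thus $\Pr(\mathsf{cTI}_N<\mathsf{PI}(\mathsf m))\le\delta$. Letting $\mathsf{PI}(\mathsf m)$ increase to $\mathsf{LI}$ concludes the proof. ∎

## B Proofs of Theorems 2 and 3

### B.1 Two Lemmas

**Lemma 1.** *Let $\zeta_{i,j}$, for $i\in[k]$ and $j\in[N]$, be independent complex variables with $|\zeta_{i,j}|\le1$. Let $\xi_{i,j}=\zeta_{i,j}-\mathbb E\zeta_{i,j}$. For $r\ge5$ and every complex array $\alpha$,*
$$\Big\|\sum_{\boldsymbol j\in[N]^k}\alpha_{\boldsymbol j}\prod_{i=1}^k\xi_{i,j_i}\Big\|_r\le r^{k/2}|\alpha| .$$

*Proof.* Let $k=1$ and $|\alpha|=1$, and let $S$ be the real or imaginary part of the sum. Its $j$-th term is centered and lies in an interval of length $2|\alpha_j|$. Hoeffding's lemma gives $\mathbb Ee^{\lambda S}\le e^{\lambda^2/2}$. The inequality $|s|^r\le(r/(e\lambda))^r(e^{\lambda s}+e^{-\lambda s})$ with $\lambda=\sqrt r$ then gives $\mathbb E|S|^r\le2(r/e)^{r/2}$. The squared norm of the complex sum is therefore at most $2^{1+2/r}r/e\le r$.

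For $k>1$, write the sum as $\sum_j\xi_{1,j}S_j$ and condition on the variables with $i>1$. The case $k=1$ bounds its squared norm by
$$r\,\Big\|\sum_j|S_j|^2\Big\|_{r/2}\le r\sum_j\|S_j\|_r^2 ,$$
and induction concludes the proof. ∎

**Lemma 2.** *Expand a model as $\sqrt{Q\mathsf m(y\mid\boldsymbol l)}=\sum_\chi h_\chi(\boldsymbol l)\chi(y)$. Suppose that, for all $\chi\ne1$,*
$$\big|\mathbb E_{\mathsf q}[\chi(Y)h_\chi(\boldsymbol L)]\big|\le\rho_\chi\big(\mathbb E_{\mathsf q}|h_\chi(\boldsymbol L)|^2\big)^{1/2}.$$
*Then $\Delta^{\mathsf m}_{\mathsf q}\le\sum_{\chi\ne1}\rho_\chi^2$.*

*Proof.* Parseval's identity gives $\sum_\chi|h_\chi|^2=1$, so $2(h_1-1)\le h_1^2-1=-\sum_{\chi\ne1}|h_\chi|^2$. Put $s_\chi^2=\mathbb E_{\mathsf q}|h_\chi|^2$. Since $\log u\le2(\sqrt u-1)$,
$$\Delta^{\mathsf m}_{\mathsf q}\le\sum_{\chi\ne1}(2\rho_\chi s_\chi-s_\chi^2)\le\sum_{\chi\ne1}\rho_\chi^2 .\qquad∎$$

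In both proofs below, for a given character $\chi$, we write
$$b_{i,j}=b_{i,\chi}(l_{i,j}),\qquad\xi_{i,j}=\chi(x_{i,j})-b_{i,j},\qquad\hat a_{i,\chi}^2=\frac1N\sum_{j=1}^N|b_{i,j}|^2 .$$
Conditionally on all the leakages $l_{i,j}$, the shares $x_{i,j}$ are independent, and Lemma 1 applies to the $\xi_{i,j}$.

### B.2 Proof of Theorem 2

Let $g=Q\mathsf p(y\mid\boldsymbol l)$ and $g_t=(1-t)g+t$. Here $t\in[0,\frac12]$ is a constant such that $g_t\ge c$ for some constant $c>0$. For each model, put $v=\sqrt{Q\mathsf m/g_t}-1$. Let $\langle\cdot\rangle$ denote the average over the traces $\boldsymbol l_{\boldsymbol j}$ and over a uniform $y\in G$. Since $\log u\le2(\sqrt u-1)$,
$$\Delta^{\mathsf m}_{\tilde{\mathsf e}^\otimes}\le\mathbb E_{\tilde{\mathsf e}^\otimes}\log g_t+2\langle gv\rangle+2F_{\mathsf m},\qquad F_{\mathsf m}=\mathbb E_{\tilde{\mathsf e}^\otimes}v-\langle gv\rangle .\tag{4}$$
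The first term does not depend on $\mathsf m$, and its expectation is $\mathsf{PI}(g_t/Q)\le\mathsf{MI}$.

**The fluctuation.** Expand $v=\sum_\chi v_\chi(\boldsymbol l)\chi(y)$. Then
$$F_{\mathsf m}=N^{-d}\sum_{\chi\ne1}\ \sum_{\emptyset\ne I\subseteq[d]}\ \sum_{\boldsymbol j}v_\chi(\boldsymbol l_{\boldsymbol j})\prod_{i\notin I}b_{i,j_i}\prod_{i\in I}\xi_{i,j_i}.$$
Condition on the leakages. For fixed $\chi$ and $I$, sum first over the indices outside $I$. By Cauchy–Schwarz, the resulting array of coefficients has norm at most
$$\Big(\sum_{\boldsymbol j}|v_\chi(\boldsymbol l_{\boldsymbol j})|^2\Big)^{1/2}\prod_{i\notin I}\sqrt N\,\hat a_{i,\chi}.$$
Define $\hat\rho_\chi=\sum_{I\ne\emptyset}(r/N)^{|I|/2}\prod_{i\notin I}\hat a_{i,\chi}$. Lemma 1, Cauchy–Schwarz and Parseval's identity bound the conditional norm by
$$\|F_{\mathsf m}\|_r\le\sum_{\chi\ne1}\hat\rho_\chi\langle|v_\chi|^2\rangle^{1/2}\le\Big(\sum_{\chi\ne1}\hat\rho_\chi^2\Big)^{1/2}\langle v^2\rangle^{1/2}.$$

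Let $V=\max_{\mathsf m}|F_{\mathsf m}|/\langle v^2\rangle^{1/2}$, with $0/0=0$. Bounding $V^r$ by a sum over $\mathcal H$ shows that the conditional mean of $V^2$ is at most $|\mathcal H|^{2/r}\sum_{\chi\ne1}\hat\rho_\chi^2$. The $\hat a_{i,\chi}$ are independent across $i$, with $\|\hat a_{i,\chi}\|_2=a_{i,\chi}$. The triangle inequality for $\|\hat\rho_\chi\|_2$ therefore gives $\mathbb EV^2\le\rho^2$.

**The quadratic term.** Put $s^2=\langle g_tv^2\rangle\ge c\langle v^2\rangle$ and $W^2=\langle(g-g_t)^2/g_t\rangle$. From $\langle g_t(1+v)^2\rangle=1=\langle g_t\rangle$ we get $2\langle g_tv\rangle=-s^2$. Hence, for every model,
$$2\langle gv\rangle+2F_{\mathsf m}\le-s^2+2sW+2sV/\sqrt c\le(W+V/\sqrt c)^2 .$$
Equation 4 now gives
$$\mathbb E[\mathsf{rTI}_N]\le\mathsf{MI}+\big(\|W\|_2+\rho/\sqrt c\big)^2 .$$

**Choice of $t$.** If $g\ge\kappa$, take $t=0$ and $c=\kappa$. Then $W=0$, which proves the second claim.

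In general, take $c=t>0$. We have $g-g_t=t(g-1)$ and $g_t\ge t(1+g)$, so
$$\frac{(g-g_t)^2}{g_t}\le t\,\frac{(g-1)^2}{1+g}\le2t(\sqrt g-1)^2 .$$
Equation 1 gives $\mathbb EW^2\le2t\,\mathsf{MI}$. For $t=\rho/(2\rho+\sqrt{2\mathsf{MI}})$, we obtain
$$\big(\sqrt{2t\,\mathsf{MI}}+\rho/\sqrt t\big)^2\le4\rho\sqrt{2\mathsf{MI}}+2\rho^2\le6\rho\sqrt{\mathsf{MI}}+2\rho^2 .\qquad∎$$

### B.3 Proof of Theorem 3

The condition $r\ge r_0$ implies $r\ge4\tau\ge5$ and $r\ge\log(dQ/\delta)$. We define two events of probability at least $1-\delta$ each. On their intersection, the argument is deterministic.

**The two events.** The variables $|b_{i,j}|^2$ lie in $[0,1]$ and have mean $a_{i,\chi}^2$. The Chernoff–Hoeffding bound in its relative entropy form, together with Equation 1, gives $\Pr(\hat a_{i,\chi}>a_{i,\chi}+u)\le e^{-Nu^2}$. So, with probability at least $1-dQe^{-r}\ge1-\delta$,
$$\hat a_{i,\chi}\le a_{i,\chi}+\sqrt{r/N}\quad\text{for all } i \text{ and } \chi\ne1.\tag{5}$$

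Call $T\subseteq[N]$ *large* if it misses at most $6\tau$ indices. There are at most $(N+1)^{6\tau}\le e^r$ large sets. Condition on the leakages, and fix:

- a model and a character $\chi\ne1$, which determine $h=h_\chi$ as in Lemma 2;
- a nonempty set $I\subseteq[d]$ and a value in $\mathcal L_i$ for each $i\notin I$;
- large sets $T_i$ for $i\in I$, with product $T_I$.

For $\boldsymbol j\in T_I$, let $\alpha_{\boldsymbol j}$ be the value of $h$ on the trace with segments $l_{i,j_i}$ for $i\in I$ and the fixed values elsewhere. By Lemma 1 and Markov's inequality, the bound
$$\Big|\sum_{\boldsymbol j\in T_I}\alpha_{\boldsymbol j}\prod_{i\in I}\xi_{i,j_i}\Big|\le e^{K/r}(e\sqrt r)^{|I|}\Big(\sum_{\boldsymbol j\in T_I}|\alpha_{\boldsymbol j}|^2\Big)^{1/2}\tag{6}$$
fails with probability at most $e^{-K-r|I|}$. By the definition of $K$, it holds for all these choices simultaneously with probability at least $1-\delta$. From now on, assume Equations 5 and 6.

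**Describing a law of $\mathcal B_i$ by weights.** Fix $\mathsf q_i\in\mathcal B_i$ and $\chi\ne1$, and drop the index $i$. For $j\le N$, put $w_j=\mathsf q(z_j)/\tilde{\mathsf e}_i(z_j)>0$. Give each unobserved point of the support of $\mathsf q$ an index $j>N$, call it $z_j=(x_j,l_j)$, and put $w_j=N\mathsf q(z_j)$. Then $\mathsf q$ is the sum of the masses $w_j/N$ at the points $z_j$. We have $\sum_jw_j=N$ and $-\sum_{j\le N}\log w_j\le\tau$, so
$$\sum_{j\le N}(w_j-1-\log w_j)+\sum_{j>N}w_j\le\tau .\tag{7}$$
The function $w-1-\log w$ is at least $(\sqrt w-1)^2$, and it exceeds $\frac16$ for $w<\frac12$. In particular, $T=\{j\le N:w_j\ge\frac12\}$ is large.

Define $c_j$ by
$$w_j\chi(x_j)=\mathbf 1_{j\in T}\,\xi_j+c_j .\tag{8}$$
We bound $c_j/\sqrt{w_j}$ in three cases.

- For $j\in T$, we have $c_j=b_j+(w_j-1)\chi(x_j)$. Therefore $|c_j/\sqrt{w_j}-b_j|\le|\sqrt{w_j}-1|(1+2/\sqrt{w_j})\le4|\sqrt{w_j}-1|$.
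- For $j\in[N]\setminus T$, we have $|c_j|/\sqrt{w_j}=\sqrt{w_j}\le4|\sqrt{w_j}-1|$.
- For $j>N$, we have $|c_j|/\sqrt{w_j}=\sqrt{w_j}$.

Restoring the index $i$, Equation 7 and the triangle inequality give
$$\Big(\sum_j|c_{i,j}|^2/w_{i,j}\Big)^{1/2}\le\gamma_i:=\sqrt N\,\hat a_{i,\chi}+4\sqrt\tau .\tag{9}$$

**Putting all together.** Let $\mathsf q=\bigotimes_i\mathsf q_i$, and let $\boldsymbol j$ range over the extended indices. By Equation 8,
$$N^d\,\mathbb E_{\mathsf q}[\chi(Y)h(\boldsymbol L)]=\sum_{I\subseteq[d]}A_I,\qquad A_I=\sum_{(j_i)_{i\notin I}}\ \prod_{i\notin I}c_{i,j_i}\sum_{(j_i)_{i\in I}\in T_I}h(\boldsymbol l_{\boldsymbol j})\prod_{i\in I}\xi_{i,j_i}.$$
Bound the inner sum by Equation 6, which is trivial for $I=\emptyset$. Next use $1\le2w_{i,j}$ for $j\in T_i$. Finally, apply Cauchy–Schwarz to the outer sum, with Equation 9. This gives
$$|A_I|\le e^{K/r}(e\sqrt{2r})^{|I|}\prod_{i\notin I}\gamma_i\cdot\Big(\sum_{\boldsymbol j}|h(\boldsymbol l_{\boldsymbol j})|^2\prod_{i=1}^dw_{i,j_i}\Big)^{1/2}.$$
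The last factor equals $N^{d/2}(\mathbb E_{\mathsf q}|h|^2)^{1/2}$. Summing over $I$ shows that the hypothesis of Lemma 2 holds with
$$\rho_\chi=e^{K/r}\prod_{i=1}^d\frac{\gamma_i+e\sqrt{2r}}{\sqrt N}\le e^{K/r}\prod_{i=1}^d\Big(a_{i,\chi}+(3+e\sqrt2)\sqrt{r/N}\Big),$$
where we used Equation 5 and $4\sqrt\tau\le2\sqrt r$. This holds for every model and all $\mathsf q_i\in\mathcal B_i$. Since $3+e\sqrt2<7$, Lemma 2 gives Equation 3. ∎

## C Proof of Theorem 4

Let $G=\mathbb F_2$. A segment is either an erasure $\bot$ or a pair $(u_i,c_i)\in\mathbb F_2^n\times\mathbb F_2$. For $s\in(\mathbb F_2^n)^d$, the model $\mathsf m_s$ is uniform if some segment is erased. Otherwise, it puts all its mass on $\sum_i(c_i+u_i\cdot s_i)$. Let $\mathcal H=\{\mathsf m_s\}$.

For $0<\epsilon\le1$, we consider three kinds of leakage.

- Under the void leakage $\mathsf p_\emptyset$, each segment is erased with probability $1-\epsilon$, and is otherwise a uniform pair.
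- The independent leakage $\mathsf p_s$ is the same, except that $c_i=X_i+u_i\cdot s_i$.
- The leakage $\mathsf p'_s$ is the same as $\mathsf p_\emptyset$, except on traces with no erasure. There, $c_d$ is set so that $\sum_i(c_i+u_i\cdot s_i)=Y$.

Under both $\mathsf p_s$ and $\mathsf p'_s$, we have $\mathsf{LI}\ge\mathsf{PI}(\mathsf m_s)=\epsilon^d\log2$.

We need one estimate. Draw $N$ uniform vectors of $\mathbb F_2^k$, and keep each independently with probability $\pi=k/(4N)$. A union bound over the nonempty subsets shows that the kept vectors are linearly dependent with probability at most
$$(1+\pi)^N2^{-k}\le e^{-k/3}.\tag{10}$$
When they are linearly independent, their inner products with a uniform vector are independent uniform bits.

**(a)** Take $\epsilon=n/(4N)$. Draw $s$ uniformly, and then draw the data from $\mathsf p_s$. By soundness, $B\ge\epsilon^d\log2$ with probability at least $1-\delta$.

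Condition on the shares, the erasures and the vectors $u_i$, whose joint law is the same as under $\mathsf p_\emptyset$. If the unerased vectors of each share are linearly independent, all the bits $c_i$ are independent and uniform, as under $\mathsf p_\emptyset$. By Equation 10, the two data sets are within total variation distance $de^{-n/3}\le\frac14$. So $B\ge\epsilon^d\log2$ holds under $\mathsf p_\emptyset$ with probability at least $\frac34-\delta$.

**(b)** Take $\epsilon^d=dn/(4N)$. Draw $s$ uniformly, and then draw the data from $\mathsf p'_s$. Condition on all the data except the bits $c_d$ of the traces with no erasure. If the concatenated vectors $(u_1,\dots,u_d)\in\mathbb F_2^{dn}$ of these traces are linearly independent, those bits are independent and uniform. The data, including the masks, are thus within distance $e^{-dn/3}\le\frac14$ of data from $\mathsf p_\emptyset$. This proves the claim for methods that are sound for all leakages.

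Finally, any $d-1$ shares are uniform and independent of $Y$. Hence $(Y,\boldsymbol L)$ has the same law under $\mathsf p'_s$ as under the independent leakage $\mathsf p_s$. The same argument therefore applies to methods that see only $(Y,\boldsymbol L)$. ∎
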